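# Sharp variability bounds based on the expected convex hulls of a random vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull order compares two integrable random vectors through the inclusion, for every $n$, of the expected convex hulls of $n$ independent copies. Cascos showed that it is strictly weaker than the linear convex order. We determine how much weaker it is. If $\xi\le_{\rm ch}\eta$, then $\xi$ precedes in the linear convex order the dilation of $\eta$ by the factor $2$ about its mean, and no smaller factor works in general. The optimal factor is also found for each zonoid region separately.

If $\eta$ has finite second moments, we prove that $\operatorname{Cov}\xi\preceq\frac43\operatorname{Cov}\eta$. On the real line, the example that Cascos used to separate the two orders is, up to an affine map, the only nondegenerate case of equality. Finally, the optimal factor between the absolute central moments of order $p$ of two ordered random variables is $(e^{-1}+o(1))\log p$ as $p\to\infty$.

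*Keywords:* Convex hull order, Covariance matrix, Expected maximum, Linear convex stochastic order, Selection expectation, Zonoid region

*AMS subject classifications:* 60E15, 62H05, 60D05

## 1 Introduction and preliminaries

A family of central regions induces a variability order: one distribution is less scattered than another if each of its regions lies inside the corresponding region of the other. For the zonoid regions of Koshevoy and Mosler [8, 12], this is the linear convex order. Cascos [1] carried out the same construction with expected convex hulls. Both families were later placed in common frameworks by Dyckerhoff and Mosler [4] and by Molchanov and Turin [11].

All random vectors below have finite first moment. Independent copies of $\xi$ are written $\xi_1,\xi_2,\dots$, and $\mathbb E\,{\rm co}\{\xi_1,\dots,\xi_n\}$ is the compact convex set with support function $u\mapsto\mathbb E\max_{i\le n}\langle\xi_i,u\rangle$.

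**Definition 1** ([1, Definition 25]). *Two random vectors in $\mathbb R^d$ are in the* convex hull order, *$\xi\le_{\rm ch}\eta$, if*
$$\mathbb E\,{\rm co}\{\xi_1,\dots,\xi_n\}\subset\mathbb E\,{\rm co}\{\eta_1,\dots,\eta_n\}\quad\text{for all }n\ge1 .$$

For random variables, this means that $\mathbb E\xi_{n:n}\le\mathbb E\eta_{n:n}$ and $\mathbb E\xi_{1:n}\ge\mathbb E\eta_{1:n}$ for all $n$, where $\xi_{n:n}$ and $\xi_{1:n}$ are the maximum and the minimum of $n$ copies. For random vectors, it means that $\langle\xi,u\rangle\le_{\rm ch}\langle\eta,u\rangle$ for all $u$. In particular, $\mathbb E\xi=\mathbb E\eta$.

The *linear convex order* $\xi\le_{\rm lcx}\eta$ requires $\mathbb E\varphi(\langle\xi,u\rangle)\le\mathbb E\varphi(\langle\eta,u\rangle)$ for all $u$ and all convex $\varphi$. In [1, Theorem 36] it is shown to imply the convex hull order. The converse is refuted in [1, Example 37] by the pair
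$$\Pr(\xi=-2/3)=\Pr(\xi=2/3)=1/2,\qquad \eta\text{ uniform on }(-1,1).\tag{1}$$
These variables are symmetric and satisfy $\mathbb E\xi_{n:n}=\frac23(1-2^{1-n})\le\frac{n-1}{n+1}=\mathbb E\eta_{n:n}$. Thus $\xi\le_{\rm ch}\eta$, although $\operatorname{Var}\xi=4/9$ exceeds $\operatorname{Var}\eta=1/3$. We ask how large such a reversal can be.

In de la Cal and Cárcamo [2], the convex order is characterized through the expectations of all order statistics, and not only the extreme ones. The closest quantitative results that we know concern nonnegative variables. For these, $\mathbb E\xi_{n:n}$ lies between $1-1/e$ and $1$ times the mean of the upper tail of probability $1/n$, see Lai and Robbins [9] and Downey and Maier [3]. Estimates of this kind turn an ordering of expected maxima into the increasing convex order, after multiplication by $e/(e-1)$. That dilation is about the origin, so it does not compare the scatter of the variables about their means.

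We will use quantile functions. For a random variable $\xi$, let $Q_\xi(t):=\inf\{x:\Pr(\xi>x)\le t\}$ for $0<t<1$. This function is nonincreasing and right-continuous. Let $\mu_\xi$ be the measure on $(0,1)$ with $\mu_\xi((v,v'])=Q_\xi(v)-Q_\xi(v')$. We have $\int t(1-t)\,\mu_\xi(dt)=\frac12\mathbb E|\xi_1-\xi_2|<\infty$, and Fubini's theorem gives, for every bounded measurable $w$,
$$\int_0^1(Q_\xi-\mathbb E\xi)\,w=\int\Big(\int_0^tw-t\int_0^1w\Big)\mu_\xi(dt).\tag{2}$$
Define
$$K_n(t):=1-t-(1-t)^n,\qquad T(s,t):=\min\{s(1-t),\,t(1-s)\}.$$
The choices $w(v)=n(1-v)^{n-1}$, $w(v)=nv^{n-1}$ and $w=\mathbf 1_{(0,\alpha)}$ in (2) yield
$$\mathbb E\xi_{n:n}-\mathbb E\xi=\int K_n(t)\,\mu_\xi(dt),\qquad \mathbb E\xi-\mathbb E\xi_{1:n}=\int K_n(1-t)\,\mu_\xi(dt),\tag{3}$$
$$L_\xi(\alpha):=\int_0^\alpha(Q_\xi-\mathbb E\xi)=\int T(\alpha,t)\,\mu_\xi(dt).\tag{4}$$
By Tonelli's theorem, whether or not the variance is finite,
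$$\operatorname{Var}\xi=\iint_{v<v'}\mu_\xi((v,v'])^2\,dv\,dv'=\iint T\,d\mu_\xi\,d\mu_\xi .\tag{5}$$
Finally, $A\preceq B$ means that $B-A$ is positive semidefinite, and $\delta_t$ is the unit mass at $t$.

In Section 2 we find the optimal dilation for each zonoid region and deduce the factor $2$ for the linear convex order. This alone would bound the ratio of the variances by $4$. In Section 3 we show that the true bound is $4/3$, and that it characterizes the pair (1). Section 4 deals with second moments of nonnegative variables and with central moments of high order, where the factor $2^p$ that follows from Section 2 is reduced to $(e^{-1}+o(1))\log p$. Section 5 contains some concluding remarks.

## 2 Zonoid regions and the linear convex order

For $0<\alpha\le1$, the *zonoid region* ${\rm ZD}^\alpha(\xi)$ is the compact convex set with support function
$$u\mapsto\langle\mathbb E\xi,u\rangle+\alpha^{-1}L_{\langle\xi,u\rangle}(\alpha).$$
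It holds that $\xi\le_{\rm lcx}\eta$ if and only if ${\rm ZD}^\alpha(\xi)\subset{\rm ZD}^\alpha(\eta)$ for all $\alpha$, see [12].

For $0<\alpha\le1/2$, put
$$\gamma(\alpha):=\frac1{1-n\alpha(1-\alpha)^{n-1}},\qquad n=\lfloor1/\alpha\rfloor,$$
and put $\gamma(\alpha):=\gamma(1-\alpha)$ for $1/2<\alpha<1$. Since $n\alpha(1-\alpha)^{n-1}\le(1-1/n)^{n-1}\le1/2$ for $n\ge2$, we have $\gamma(\alpha)\le\gamma(1/2)=2$. Further, $\gamma(\alpha)\to e/(e-1)$ as $\alpha\to0$.

### 2.1 The optimal dilation

**Theorem 2.** *If $\xi\le_{\rm ch}\eta$ in $\mathbb R^d$ and $0<\alpha<1$, then*
$${\rm ZD}^\alpha(\xi)-\mathbb E\xi\subset\gamma(\alpha)\big({\rm ZD}^\alpha(\eta)-\mathbb E\eta\big).$$
*For every $d$ and $\alpha$, the factor $\gamma(\alpha)$ is the smallest possible.*

*Proof.* We must show that $L_\xi(\alpha)\le\gamma(\alpha)L_\eta(\alpha)$ for ordered random variables. Since $L_{-\xi}(1-\alpha)=L_\xi(\alpha)$, we may assume $\alpha\le1/2$. Let $n=\lfloor1/\alpha\rfloor\ge2$ and
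$$K:=\big((n+1)\alpha-1\big)K_n+(1-n\alpha)K_{n+1}.\tag{6}$$
Both coefficients are nonnegative, so $K$ is concave. It vanishes at $0$ and $1$, and
$$K'(0)=1-\alpha,\qquad K'(1)=-\alpha,\qquad K(\alpha)=\alpha(1-\alpha)/\gamma(\alpha).$$
A concave function lies below its tangents and above its chords. Therefore $T(\alpha,\cdot)/\gamma(\alpha)\le K\le T(\alpha,\cdot)$. By (3) and (4),
$$\frac{L_\xi(\alpha)}{\gamma(\alpha)}\le\int K\,d\mu_\xi\le\int K\,d\mu_\eta\le L_\eta(\alpha).$$
Optimality follows from Example 4 below, placed on a line of $\mathbb R^d$. □

Zonoid regions are convex and contain the mean. As $\max\gamma=2$, we obtain the following converse to Theorem 36 in [1].

**Corollary 3.** *If $\xi\le_{\rm ch}\eta$, then $\xi-\mathbb E\xi\le_{\rm lcx}2(\eta-\mathbb E\eta)$. In no dimension can $2$ be replaced by a smaller positive constant.*

### 2.2 Examples

**Example 4.** Fix $\alpha\le1/2$ and $n=\lfloor1/\alpha\rfloor$. Let $\xi$ be the centred two-valued variable with $\mu_\xi=\delta_\alpha$, so that $L_\xi(\alpha)=\alpha(1-\alpha)$.

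The sequence $K_k(\alpha)=\sum_{j=1}^{k-1}\alpha(1-\alpha)^j$ is concave in $k$. The line through its values at $n$ and $n+1$ is $k\mapsto a(k-1)+b$, where
$$a=\alpha(1-\alpha)^n,\qquad b=\sum_{j=1}^{n-1}\alpha\big((1-\alpha)^j-(1-\alpha)^n\big)\ge\alpha^2(1-\alpha).$$
Hence, for all $k\ge2$,
$$K_k(\alpha)\le a(k-1)+b,\qquad K_k(1-\alpha)\le K_2(\alpha)+(k-2)\alpha^2(1-\alpha)\le a+b(k-1).\tag{7}$$

For $0<\varepsilon<\alpha$, let $\eta$ be the centred three-valued variable with $\mu_\eta=\varepsilon^{-1}(a\delta_\varepsilon+b\delta_{1-\varepsilon})$. By (3), for each $k\ge2$,
$$\mathbb E\eta_{k:k}\to a(k-1)+b,\qquad-\mathbb E\eta_{1:k}\to a+b(k-1)\qquad\text{as }\varepsilon\to0 .$$

Fix $c>1$ and an integer $k_0$ with $(k_0-1)\min\{a,b\}>1$. We claim that $\xi\le_{\rm ch}c\eta$ for small $\varepsilon$. The required inequalities for $k\le k_0$ follow from (7). For $k>k_0$ they hold because $|\xi|\le1$, whereas $\mathbb E\eta_{k:k}$ and $-\mathbb E\eta_{1:k}$ increase with $k$ and exceed $1$ at $k_0$.

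By (4) and (6), $L_\eta(\alpha)=a(1-\alpha)+b\alpha=K(\alpha)$. Thus $L_\xi(\alpha)/L_{c\eta}(\alpha)=\gamma(\alpha)/c$, where $c>1$ is arbitrary.

When $\alpha=1/2$, we have $\xi=\pm1/2$, while $\eta$ takes the values $\pm1/(8\varepsilon)$ with probability $\varepsilon$ each and is zero otherwise. In this case $\mathbb E|\xi|=2\,\mathbb E|\eta|$.

## 3 Covariance matrices

Gumbel [5] and Hartley and David [6] bounded a single expected maximum in terms of the variance, by applying the Cauchy–Schwarz inequality to the quantile function. We also test $Q_\eta$ against a function in $L^2(0,1)$, but ours combines all sample sizes and depends on $\xi$.

### 3.1 A harmonic mean kernel

Replace the minimum in the definition of $T$ by the harmonic mean. That is, for $s,t\in(0,1)$, let
$$H(s,t):=\frac{2s(1-s)t(1-t)}{\ell_s(t)},\qquad\ell_s(t):=s(1-t)+t(1-s).$$
This kernel corresponds to extremes of a geometric number of observations, whose distributions were studied by Marshall and Olkin [10].

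**Lemma 5.** *If two random variables satisfy $\xi\le_{\rm ch}\eta$, then for every $s\in(0,1)$,*
$$\int H(s,t)\,\mu_\xi(dt)\le\int H(s,t)\,\mu_\eta(dt).$$
*If equality holds for some $s\ne1/2$, then $\xi$ and $\eta$ have the same distribution.*

*Proof.* Both integrals are finite, since $H\le2T$. As $H(s,t)=H(1-s,1-t)$, a change of sign of the variables allows us to assume $s\le1/2$.

Put $r=(1-2s)/(1-s)\in[0,1)$ and $z=1-t$. Then $\ell_s(t)=(1-s)(1-rz)$, and
$$H(s,t)=\frac{2s\,z(1-z)}{1-rz}=2s(1-r)\sum_{n\ge2}r^{n-2}(z-z^n)=2s(1-r)\sum_{n\ge2}r^{n-2}K_n(t).$$
The inequality follows from (3). If $s<1/2$, all the coefficients are positive, so equality forces $\mathbb E\xi_{n:n}=\mathbb E\eta_{n:n}$ for every $n$. These expectations determine the distribution, see Hoeffding [7]. □

Let $G_s(v):=\partial H(s,v)/\partial v$. Differentiation gives
$$G_s(v)=2s(1-s)\frac{s(1-v)^2-(1-s)v^2}{\ell_s(v)^2},\qquad G_s'(v)=-\frac{4s^2(1-s)^2}{\ell_s(v)^3}.$$
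Thus $G_s$ decreases from $2(1-s)$ to $-2s$, and its integral over $(0,1)$ is zero. Define
$$J(s,t):=\int_0^1G_s(v)G_t(v)\,dv,\qquad\Delta:=2H-\tfrac34J-T.$$

**Lemma 6.** *For all $s,t\in(0,1)$ we have $\Delta(s,t)\ge0$, with equality if and only if $s=t$.*

*Proof.* By symmetry, let $s\le t$. Put $\theta=(t-s)/\ell_s(t)\in[0,1)$. Since $1+\theta=2t(1-s)/\ell_s(t)$, we have
$$T(s,t)=s(1-t)=\frac{H(s,t)}{1+\theta}.$$
Integration by parts gives
$$J(s,t)=-\int_0^1G_s'(v)H(t,v)\,dv=8s^2(1-s)^2\,t(1-t)\int_0^1\frac{v(1-v)}{\ell_s(v)^3\,\ell_t(v)}\,dv .$$
The substitution $y=(v-s)/\ell_s(v)$ maps $(0,1)$ onto $(-1,1)$, and
$$dy=\frac{2s(1-s)}{\ell_s(v)^2}\,dv,\qquad1-y^2=\frac{4s(1-s)v(1-v)}{\ell_s(v)^2},\qquad\frac{\ell_t(v)}{\ell_s(v)}=\frac{\ell_s(t)(1-\theta y)}{2s(1-s)} .$$
Consequently,
$$J(s,t)=H(s,t)\int_{-1}^1\frac{1-y^2}{1-\theta y}\,dy .$$
We obtain $\Delta(s,t)=H(s,t)\big(2-\phi(\theta)\big)$, where
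$$\phi(\theta):=\frac1{1+\theta}+\frac34\int_{-1}^1\frac{1-y^2}{1-\theta y}\,dy .$$
The first term is strictly convex on $[0,1]$, and the integrand is convex in $\theta$ for each $y$. Moreover, $\phi(0)=1+1=2$ and $\phi(1)=\frac12+\frac32=2$. Hence $\phi<2$ on $(0,1)$. □

### 3.2 The optimal covariance inequality

**Theorem 7.** *Let $\xi\le_{\rm ch}\eta$ in $\mathbb R^d$, where $\eta$ has finite second moments. Then $\xi$ has finite second moments and*
$$\operatorname{Cov}\xi\preceq\tfrac43\operatorname{Cov}\eta .$$
*Let $u$ satisfy $\operatorname{Var}\langle\eta,u\rangle>0$. Then $\operatorname{Var}\langle\xi,u\rangle=\frac43\operatorname{Var}\langle\eta,u\rangle$ if and only if a common affine map takes the distributions of $\langle\xi,u\rangle$ and $\langle\eta,u\rangle$ to those in (1).*

*Proof.* It suffices to consider random variables, and we may assume that they are centred. Let $\mu_k$ be the restriction of $\mu_\xi$ to $[1/k,1-1/k]$, which is a finite measure, and let
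$$w_k(v):=\int G_s(v)\,\mu_k(ds).$$
This function is bounded and has integral zero. Its squared norm in $L^2(0,1)$ is $\iint J\,d\mu_k\,d\mu_k$. By (2), Lemma 5 and the nonnegativity of $H$,
$$\int_0^1Q_\eta w_k=\iint H\,d\mu_k\,d\mu_\eta\ge\iint H\,d\mu_k\,d\mu_\xi\ge\iint H\,d\mu_k\,d\mu_k .\tag{8}$$
Therefore
$$\begin{aligned}\operatorname{Var}\eta&=\big\|Q_\eta-\tfrac34w_k\big\|_2^2+\tfrac32\int_0^1Q_\eta w_k-\tfrac9{16}\|w_k\|_2^2\\&\ge\big\|Q_\eta-\tfrac34w_k\big\|_2^2+\tfrac34\iint(T+\Delta)\,d\mu_k\,d\mu_k .\end{aligned}\tag{9}$$
By Lemma 6 the last integrand is nonnegative. Monotone convergence and (5) now give
$$\operatorname{Var}\eta\ge\tfrac34\operatorname{Var}\xi+\tfrac34\iint\Delta\,d\mu_\xi\,d\mu_\xi\ge\tfrac34\operatorname{Var}\xi .$$

Suppose that $\operatorname{Var}\xi=\frac43\operatorname{Var}\eta>0$. By Lemma 6, $\mu_\xi\otimes\mu_\xi$ is concentrated on the diagonal. Hence $\mu_\xi=c\,\delta_s$ for some $c>0$ and $s\in(0,1)$. For large $k$ we have $\mu_k=\mu_\xi$, so (9) forces $Q_\eta=\frac34cG_s$ almost everywhere, together with equality in (8).

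The two variables have different variances, so Lemma 5 implies $s=1/2$. Then $\xi=\pm c/2$ with equal probabilities. Since $G_{1/2}(v)=1-2v$, the variable $\eta$ is uniform on $(-3c/4,3c/4)$. This is the pair (1) up to scale. Conversely, that pair attains equality. □

**Remark 8.** The constants in Theorems 2 and 7 and Corollary 3 remain optimal for absolutely continuous distributions on $\mathbb R^d$. Let $\xi_0\le_{\rm ch}\eta_0$ be centred random variables and let $e_1$ be a unit vector. Let $\zeta$ be uniform on the unit ball and independent of $\xi_0$ and $\eta_0$. For $0<\varepsilon<1$, put
$$\xi=(1-\varepsilon)\xi_0e_1+\varepsilon(\varepsilon\zeta),\qquad\eta=\eta_0e_1+\varepsilon\zeta .$$
By Jensen's inequality, both $\eta_0e_1$ and $\varepsilon\zeta$ precede $\eta$ in the convex hull order. The subadditivity of the maximum then gives $\xi\le_{\rm ch}\eta$. It remains to let $\varepsilon\to0$.

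**Remark 9.** The proof of Theorem 2 uses only two sample sizes for each $\alpha$. In contrast, no finite set of sample sizes gives a bound on the ratio of the variances. Indeed, the centred variable with $\mu_\xi=\varepsilon^{-1}(\delta_\varepsilon+\delta_{1-\varepsilon})$, where $\varepsilon<1/2$, has variance $2/\varepsilon$, while $\mathbb E\xi_{n:n}=-\mathbb E\xi_{1:n}\le n$.

## 4 Further moment inequalities

For a measurable $g\ge0$ on $(0,\infty)$, write
$$\hat g(s):=\int_0^\infty g(t)\,se^{-st}\,dt=\int_0^\infty g(v/s)\,e^{-v}\,dv .$$
Suppose that two random variables satisfy $\mathbb E\xi_{n:n}\le\mathbb E\eta_{n:n}$ for all $n\ge1$. Summing these inequalities with the weights $e^{-s}s^n/n!$, we get
$$\int_0^1Q_\xi(t)\,se^{-st}\,dt\le\int_0^1Q_\eta(t)\,se^{-st}\,dt\qquad\text{for all }s>0.\tag{10}$$
Throughout this section, $f$ and $g$ denote the positive parts of $Q_\xi$ and $Q_\eta$, extended by zero to $[1,\infty)$. Both of our lower bounds come from the next example.

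**Example 10.** Let $a,c>0$ satisfy
$$\frac{cs}{s+a}\ge1-e^{-s}\qquad\text{for all }s>0.\tag{11}$$
Let $\tau$ be standard exponential. For $\varepsilon>0$, put $\zeta=\mathbf 1\{\tau<\varepsilon\}$ and $\vartheta=c\,e^{-a\tau/\varepsilon}$. Since $\tau_{1:n}$ is exponential with rate $n$,
$$\mathbb E\zeta_{n:n}=1-e^{-n\varepsilon}\le\frac{cn\varepsilon}{n\varepsilon+a}=\mathbb E\vartheta_{n:n}\qquad\text{for all }n.$$
Moreover, $\mathbb E\zeta^p=1-e^{-\varepsilon}$ and $\mathbb E\vartheta^p=c^p\varepsilon/(\varepsilon+pa)$. Hence $\mathbb E\zeta^p/\mathbb E\vartheta^p\to pa/c^p$ as $\varepsilon\to0$.

### 4.1 Nonnegative random variables

The ordering of the expected maxima alone is the dual stochastic dominance of infinite order of Wang and Young [13], see [1, Remark 34]. For nonnegative variables, the estimates recalled in Section 1 bound the ratio of the second moments by $(e/(e-1))^2\approx2.50$. The method of Section 3 gives the exact constant.

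**Theorem 11.** *Let $\lambda_0=1.2564\ldots$ be the positive solution of $e^\lambda=1+2\lambda$. If $\xi,\eta\ge0$ and $\mathbb E\xi_{n:n}\le\mathbb E\eta_{n:n}$ for all $n\ge1$, then*
$$\mathbb E\xi^2\le\frac{(1+2\lambda_0)^2}{8\lambda_0}\,\mathbb E\eta^2 .$$
*The constant, which equals $1.2277\ldots$, is optimal.*

*Proof.* Put $k=2\lambda_0>2$ and $m=1-e^{-\lambda_0}=k/(k+1)$, so that the constant is $\lambda_0/(2m^2)$. The function $\psi(x)=x/(1-e^{-x})$ is convex, with $\psi(0)=1$, $\psi(\lambda_0)=(k+1)/2$ and $\psi'(\lambda_0)=1/(2m)$.

Let $0<\theta\le1$. Bernoulli's inequality gives $e^{\lambda_0/\theta}\ge1+k/\theta$, and convexity gives $\psi(\lambda_0\theta)\le1+(k-1)\theta/2$. Therefore
$$1-e^{-\lambda_0/\theta}+\frac{1-e^{-\lambda_0\theta}}\theta\ge\frac k{k+\theta}+\frac k{2+(k-1)\theta}\ge\frac{4k}{k+2+k\theta}\ge m+\frac{2m}{1+\theta}.\tag{12}$$
The second step is the inequality between the arithmetic and harmonic means. The third is equivalent to $(1-\theta)(k-2+k\theta)\ge0$.

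Assume $\mathbb E\eta^2<\infty$. Write $f(v)=\nu((v,1])$ for a measure $\nu$ on $(0,1]$, so that $\mathbb E\xi^2=\iint\min\{x,y\}\,\nu(dx)\nu(dy)$. Let $\nu_j$ be the restriction of $\nu$ to $[1/j,1]$, and let $w(v)=2m\int e^{-\lambda_0v/x}\,\nu_j(dx)$. By (10), $\int gw\ge\int fw$. Consequently,
$$\begin{aligned}\mathbb E\eta^2&\ge2\int_0^\infty gw-\int_0^\infty w^2\\&\ge\frac{2m}{\lambda_0}\iint\Big[x\big(1-e^{-\lambda_0y/x}\big)+y\big(1-e^{-\lambda_0x/y}\big)-\frac{2mxy}{x+y}\Big]\nu_j(dx)\,\nu_j(dy).\end{aligned}$$
By (12) with $\theta=\min\{x,y\}/\max\{x,y\}$, the bracket is at least $m\min\{x,y\}$. Letting $j\to\infty$ proves the inequality.

Finally, $\psi$ lies above its tangent at $\lambda_0$, that is, $\psi(s)\ge(s+\lambda_0)/(2m)$. This is (11) with $c=2m$ and $a=\lambda_0$. In Example 10 with $p=2$, the ratio of the moments tends to $\lambda_0/(2m^2)$. □

### 4.2 Central moments of high order

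For $p\ge1$, let $c_p$ be the smallest constant such that
$$\mathbb E|\xi-\mathbb E\xi|^p\le c_p\,\mathbb E|\eta-\mathbb E\eta|^p$$
for all random variables with $\xi\le_{\rm ch}\eta$. Corollary 3 gives $c_p\le2^p$. By Example 4 and Theorem 7, $c_1=2$ and $c_2=4/3$.

**Lemma 12.** *Let $\xi\le_{\rm ch}\eta$ be centred random variables. If $f>0$ on $(0,b)$, then for every $s>0$,*
$$\int_0^bf(v)\,s\big(e^{-sv}-e^{-sb}\big)\,dv\le\hat g(s).$$

*Proof.* Let $b_0=\sup\{v:f(v)>0\}\ge b$. Since $\mathbb E\xi=0$, the left side of (10) equals $\int_0^1Q_\xi(v)\,s(e^{-sv}-e^{-sb_0})\,dv$. This integrand is nonnegative on $(0,1)$, and on $(0,b)$ it is at least the integrand in the statement. The right side of (10) is at most $\hat g(s)$. □

**Theorem 13.** *For every $p\ge1$ we have $c_p\ge(2+\log p)/e$, and*
$$\lim_{p\to\infty}\frac{c_p}{\log p}=\frac1e .$$

*Proof.* *Lower bound.* Let $l=2+\log p$, $c=1+1/p$ and $a=l/p$. Condition (11) becomes $(l-s)e^s\le l+ps$. The two sides agree at $s=0$, and the derivative of the left side is $(l-s-1)e^s\le e^{l-2}=p$. Thus (11) holds.

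Multiply the variables $\zeta$ and $\vartheta$ of Example 10 by an independent fair sign, and call the results $\xi$ and $\eta$. Conditioning on the number of positive signs shows that
$$\mathbb E\xi_{n:n}\le\mathbb E(\xi_{n:n})_+\le\mathbb E(\eta_{n:n})_+ .$$
For $n\ge2$, we have $\mathbb E(\eta_{n:n})_-=2^{-n}\mathbb E\vartheta_{1:n}\le\frac14\mathbb E\vartheta_{1:2}$ and $\mathbb E(\eta_{n:n})_+\ge\frac12\mathbb E\vartheta$. Hence
$$\mathbb E\eta_{n:n}\ge(1-\rho)\,\mathbb E(\eta_{n:n})_+,\qquad\text{where }\rho:=\frac{\mathbb E\vartheta_{1:2}}{2\,\mathbb E\vartheta}=\frac\varepsilon{2\varepsilon+a}.$$
Both variables are symmetric, so $(1-\rho)\xi\le_{\rm ch}\eta$. Letting $\varepsilon\to0$ gives $c_p\ge l/(1+1/p)^p\ge l/e$.

*Upper bound.* Let $\xi\le_{\rm ch}\eta$ be centred, with $\mathbb E|\eta|^p<\infty$. It suffices to show that
$$\int f^p\le\big(e^{-1}+o(1)\big)\log p\int g^p,\tag{13}$$
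because the same bound applies to $-\xi$ and $-\eta$. All error terms refer to $p\to\infty$ and do not depend on the distributions.

Put $W=f^p$ and $\lambda=\log p+2\log\log p$. We first claim that if
$$W(t)>0,\qquad t\le b\le\sqrt\lambda\,t,\qquad W\ge W(t)/\lambda^2\text{ on }[t,b),$$
then
$$W(t)\le(1+o(1))\,\hat g(\lambda/b)^p.\tag{14}$$
To see this, apply Lemma 12 with $s=\lambda/b$. The weight $s(e^{-sv}-e^{-sb})$ has mass $1-(1+\lambda)e^{-\lambda}$ on $(0,b)$, of which at most $e^{-\sqrt\lambda}$ lies on $[t,b)$. We have $f\ge f(t)$ on $(0,t)$, and $f\ge f(t)(1-2p^{-1}\log\lambda)$ on $[t,b)$. Therefore
$$\hat g(\lambda/b)\ge f(t)\Big(1-(1+\lambda)e^{-\lambda}-\frac{2\log\lambda}pe^{-\sqrt\lambda}\Big)=f(t)\big(1-o(1/p)\big),$$
which proves (14).

Split $\{W>0\}$ into the set $A$, where $W(\sqrt\lambda\,t)\ge W(t)/\lambda^2$, and the remaining set $B$. On $A$ we use (14) with $b=\sqrt\lambda\,t$. Minkowski's integral inequality gives
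$$\int_0^\infty\hat g(\sqrt\lambda/t)^p\,dt\le\sqrt\lambda\;\Gamma(1-1/p)^p\int g^p .$$
Since $\Gamma(1-1/p)^p$ remains bounded as $p\to\infty$,
$$\int_AW\le O(\sqrt\lambda)\int g^p.\tag{15}$$

Now let $C$ be a nonempty compact subset of $B$. Starting from $t_1=\min C$, define
$$b_j:=\inf\{v\ge t_j:W(v)<W(t_j)/\lambda^2\},\qquad t_{j+1}:=\min\big(C\cap[\lambda b_j,\infty)\big),$$
and stop when the last set is empty. We have $t_j\le b_j\le\sqrt\lambda\,t_j$ and $b_{j+1}\ge\lambda b_j$. The finitely many intervals $[t_j,\lambda b_j)$ cover $C$, and the integral of $W$ over the $j$-th one is at most $(1+1/\lambda)b_jW(t_j)$. With $s_j=\lambda/b_j$, inequality (14) yields
$$\int_CW\le(1+o(1))\,\lambda\sum_j\frac{\hat g(s_j)^p}{s_j}.\tag{16}$$

Fix $0<\beta<1$ and let $h(v)=e^{-\beta|\log v|}$. By Hölder's inequality,
$$\frac{\hat g(s)^p}s\le\kappa_p\int_0^\infty g(t)^p\,h(st)\,dt,\qquad\kappa_p:=\Big(\int_0^\infty\exp\Big(\frac{\beta|\log v|-v}{p-1}\Big)e^{-v}\,dv\Big)^{p-1}.$$
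For a standard exponential $\tau$, the variable $\beta|\log\tau|-\tau$ has a finite moment generating function near zero. Hence $\kappa_p\to\exp(\beta\,\mathbb E|\log\tau|-1)$.

For each $t$, the numbers $\log(s_jt)$ are at least $\log\lambda$ apart. It follows that
$$\sum_jh(s_jt)\le1+\frac{2\lambda^{-\beta/2}}{1-\lambda^{-\beta}}=1+o(1).$$
Insert these estimates in (16) and take the supremum over $C$. We obtain
$$\int_BW\le\big(e^{\beta\,\mathbb E|\log\tau|-1}+o(1)\big)\,\lambda\int g^p .$$
Since $\beta$ is arbitrary and $\lambda\sim\log p$, this bound and (15) prove (13). □

## 5 Conclusions

The convex hull order implies the linear convex order after a dilation by $2$ about the mean, and this factor is optimal in every dimension. For particular scatter statistics the loss is much smaller than the dilation suggests. It is $4/3$ for covariance matrices, where the example in [1] is already the worst case, and it is asymptotically $e^{-1}\log p$ for absolute central moments of order $p$.

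We have not determined $c_p$ exactly for $p\notin\{1,2\}$. Theorem 7 also gives $\det\operatorname{Cov}\xi\le(4/3)^d\det\operatorname{Cov}\eta$ for the generalized variance, and the best constant in this inequality for $d\ge2$ is left open.

## References

[1] I. Cascos, Depth functions based on a number of observations of a random vector. Working Paper 07-29, Universidad Carlos III de Madrid, 2007.

[2] J. de la Cal, J. Cárcamo, Stochastic orders and majorization of mean order statistics. J. Appl. Probab. 43 (2006) 704–712.

[3] P.J. Downey, R.S. Maier, Orderings arising from expected extremes, with an application. In: M. Shaked, Y.L. Tong (Eds.), Stochastic Inequalities. IMS Lecture Notes Monogr. Ser. 22, 1993, pp. 66–75.

[4] R. Dyckerhoff, K. Mosler, Weighted-mean regions of a probability distribution. Statist. Probab. Lett. 82 (2012) 318–325.

[5] E.J. Gumbel, The maxima of the mean largest value and of the range. Ann. Math. Statist. 25 (1954) 76–84.

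[6] H.O. Hartley, H.A. David, Universal bounds for mean range and extreme observation. Ann. Math. Statist. 25 (1954) 85–99.

[7] W. Hoeffding, On the distribution of the expected values of the order statistics. Ann. Math. Statist. 24 (1953) 93–100.

[8] G. Koshevoy, K. Mosler, Zonoid trimming for multivariate distributions. Ann. Statist. 25 (1997) 1998–2017.

[9] T.L. Lai, H. Robbins, Maximally dependent random variables. Proc. Natl. Acad. Sci. USA 73 (1976) 286–288.

[10] A.W. Marshall, I. Olkin, A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. Biometrika 84 (1997) 641–652.

[11] I. Molchanov, R. Turin, Convex bodies generated by sublinear expectations of random vectors. Adv. in Appl. Math. 131 (2021) 102251.

[12] K. Mosler, Multivariate Dispersion, Central Regions and Depth. The Lift Zonoid Approach. Lecture Notes in Statistics 165, Springer, 2002.

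[13] S.S. Wang, V.R. Young, Ordering risks: Expected utility theory versus Yaari's dual theory of risk. Insurance Math. Econom. 22 (1998) 145–161.
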